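\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eu}{\mathbb{E}^{\mathrm{u}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\envy}{\mathsf{Envy}}
\newcommand{\disc}{\mathsf{Disc}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Envy Minimization and Multicolor Discrepancy:\\ The Price of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online envy minimization, $T$ items arrive one by one, and each must go at once to one of $n$ agents. In online multicolor discrepancy, the items are vectors in $\R^d$ and the $n$ bundle sums must stay close. Both problems admit a bound of $O(\sqrt{\log T})$ when the items are fixed in advance, and the bound deteriorates to about $\sqrt T$ when the items may depend arbitrarily on past decisions. We determine what happens when this dependence fades with time. The rates below are for fixed $n,d\ge2$ and for the largest envy or discrepancy over all rounds.

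Suppose that, under uniformly random allocation, the adversary's state can shift the second-moment matrix of the item $k$ rounds later by at most $\varphi(k)$. For \emph{every} nonincreasing $\varphi$ with values in $[0,1]$, the optimal bound for both problems is $\sqrt{\rho}$ up to a factor $O(\log^{3/2}T)$, where $\rho=\min\{k:T\varphi(k)\le k\}$. One linear-time algorithm attains this without knowing $\varphi$. For example, $\varphi(k)=k^{-a}$ gives $\widetilde\Theta(T^{1/(2+2a)})$.

When the adversary has a hidden state that mixes in $\tau\le T$ steps under uniformly random allocation, we find the optimal bound up to constants. It is $\Theta(\sqrt\tau\log(2T/\tau))$ for both problems. In particular, $O(\sqrt{\log T})$ is already impossible at $\tau=1$.
\end{abstract}

\section{Introduction}

We study how to divide a stream of $T$ indivisible items among $n$ agents with additive values. In round $t$ an item arrives with values $v_t\in[0,1]^n$, and it must be given to an agent for good. The aim is that no agent ever values another bundle much more than her own. The standard example is a food bank that passes donations on to pantries.

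The best achievable guarantee depends on who chooses the values. An \emph{adaptive} adversary sees every past decision, and it can force envy $\Omega(T^{r/2})$ for every $r<1$~\cite{BKPPZ}. An \emph{oblivious} adversary fixes all values in advance. Against it, Halpern, Psomas, Verma and Xie~\cite{HPVX} obtain envy $O(\sqrt{\log T})$ with high probability. They do so by solving the harder problem of \emph{online multicolor discrepancy}, in which vectors of length at most one must be split into $n$ classes with nearly equal sums. They also ask for which adversaries the two problems are equally hard, and they find essentially the same high-probability rates against an oblivious adversary but different rates against an i.i.d.\ one.

Neither of these two weaker adversaries reacts to the allocation. Real agents do. A pantry that has just received rice has less use for more rice, and the effect wears off as the rice is eaten. Such an input is not oblivious, so the $O(\sqrt{\log T})$ guarantee does not cover it. Treating it as fully adaptive gives only $\widetilde O(\sqrt T)$. This paper asks which property of the feedback places an input between these extremes, and whether envy and discrepancy respond to it in the same way.

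\subsection{Our results}

We measure feedback by how the adversary behaves under \emph{uniform play}, in which every item goes to an independent, uniformly random agent. Nothing is assumed about its behavior under other strategies. Our algorithms see only the items, and know neither the adversary's state nor its rules.

Let $\varphi_t(k)$ be the most by which the adversary's state in round $t-k$ can change $\E[v_tv_t^\top]$ under uniform play. The \emph{reach} $\rho$ of the adversary is the least $k\ge1$ with $\sum_t\varphi_t(k)\le k$. Every adaptive adversary has a reach between $1$ and $T$. Theorem~\ref{thm:reach} gives a single algorithm whose discrepancy and envy are $O_{n,d}(\sqrt\rho\log^{3/2}T)$ with high probability. Theorem~\ref{thm:reachlb} gives a lower bound of order $\sqrt\rho$ for every prescribed decay of $\varphi_t(k)$, already for envy. So, up to logarithms, the worst-case rate for both problems is set by how long the adversary can influence second moments. The upper bound allows it to remember and use the whole past in any other way.

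For adversaries whose hidden state mixes in $\tau$ steps, we remove the logarithmic gap. Theorem~\ref{thm:mix} gives a second algorithm with bound $O_{n,d}(\sqrt\tau\log(2T/\tau))$, and Theorem~\ref{thm:mixlb} gives a matching lower bound for envy. Table~\ref{tab} collects the rates.

\begin{table}[h]
\centering
\caption{Bounds that hold for both envy and discrepancy, maximized over all rounds, for fixed $n,d\ge2$ and success probability $0.9$. Here $\rho_\varphi=\min\{k:T\varphi(k)\le k\}$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Adversary & Upper bound & Lower bound\\
\midrule
Influence profile $\varphi$ & $O(\sqrt{\rho_\varphi}\log^{3/2}T)$ [Thm.~\ref{thm:reach}] & $\Omega(\sqrt{\rho_\varphi})$ [Thm.~\ref{thm:reachlb}]\\
\quad e.g.\ $\varphi(k)=k^{-a}$, $a\ge0$ & $\widetilde O(T^{1/(2+2a)})$ & $\Omega(T^{1/(2+2a)})$\\
$\tau$-mixing & $O(\sqrt\tau\log(2T/\tau))$ [Thm.~\ref{thm:mix}] & $\Omega(\sqrt\tau\log(2T/\tau))$ [Thm.~\ref{thm:mixlb}]\\
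\bottomrule
\end{tabular}
\end{table}

Halpern et al.\ measure envy in the last round only. Our upper bounds cover that round, and our lower bounds hold there with probability at least $1/(2T)$; see the end of Section~\ref{sec:mixlb}. We do not optimize the dependence on $n$ and $d$. On oblivious inputs, the bound of~\cite{HPVX} remains better than ours.

\subsection{Technical overview: an arbitrary adaptive adversary}

The self-balancing walk~\cite{ALS} biases each decision linearly against the current imbalance $S$. For fixed vectors, the resulting drift is a deterministic contraction of $S$. Under feedback, one biased decision changes the next vector, so the biases multiply and the drift is no longer linear.

We instead tilt the law of a whole block of decisions by a density that is linear in $S$. This density is a martingale, so it can be sampled online, and the drift involves only the block's covariance under uniform play. A block of uniform play beforehand makes that covariance almost independent of the past. These unsteered blocks add noise of their own. We place them at random, so that the contraction in the steered blocks pays for it.

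\subsection{Technical overview: a mixing adversary}

For the exact rate we store the imbalance in a queue of $O(\log(2T/\tau))$ Gaussian vectors, called seeds, each of variance $O(\tau)$. To serve $\tau$ items, we expand the oldest seed into a Brownian path, read the decisions off the path, and reflect the parts that were read. The reflected path is again Brownian, and its endpoint has moved by exactly the new imbalance. That endpoint joins the back of the queue.

The main step is to show that when a seed returns to the front, it is almost independent of the adversary's state and all the other seeds \emph{jointly}. It is then as good as fresh randomness. Thus the adversary faces what is locally uniform play, while the total imbalance is only the change in the sum of the queue.

\subsection{Related work}

\paragraph{Online vector balancing.}
Spencer~\cite{Spencer} proved the $\Omega(\sqrt T)$ bound for adaptive adversaries. For oblivious ones, Alweiss, Liu and Sawhney~\cite{ALS} obtained $O(\log T)$, and Kulkarni, Reis and Rothvoss~\cite{KRR} the optimal $O(\sqrt{\log T})$, which Aden-Ali~\cite{AA} attains in linear time. Section~\ref{sec:reach} builds on the linear drift of~\cite{ALS}. Section~\ref{sec:mix} builds on the idea of keeping a Gaussian law fixed, due to Liu, Sah and Sawhney~\cite{LSS}. The closest published result with feedback that we know is by Haghtalab, Roughgarden and Shetty~\cite{HRS}. They obtain polylogarithmic discrepancy when every vector comes from an adaptively chosen distribution that is smooth and isotropic. We need neither property.

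\paragraph{Online fair division.}
Our lower bounds adapt the adversary of Benad\`e et al.~\cite{BKPPZ}, reproduced in~\cite{HPVX}, whose values depend on a counter of past decisions. We show that such a counter still does damage when its effect is tiny and it is repeatedly erased. Neoh and Teh~\cite{NT} give recent results on other fairness notions against adaptive and oblivious adversaries. Liao, Gao and Kroer~\cite{LGK} allow Markovian arrivals that do not depend on the allocation.

\paragraph{Limited feedback.}
Adversaries with limited memory appear in online learning~\cite{ADT,CDS} and streaming~\cite{BOS}. Mixing assumptions model carryover in experiments~\cite{HW}. Our coefficients $\varphi_t(k)$ are a worst-case form of mixingale coefficients~\cite{McL}.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, $\TV$ for total variation distance, and $a_t\in[n]$ for the decision in round $t$. Throughout, $n\ge2$, the horizon $T$ is known, and $\delta\in(0,1/2]$.

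\paragraph{Online multicolor discrepancy.}
Here $v_t\in\R^d$ with $\norm{v_t}\le1$, and
\[
\disc^t=\max_{i,j\in[n]}\Big\lVert\sum_{s\le t:\,a_s=i}v_s-\sum_{s\le t:\,a_s=j}v_s\Big\rVert_\infty .
\]
Put $D=nd$ and $X_t(a)=(\mathbf e_a-\frac1n\mathbf 1)\otimes v_t\in\R^D$. These $n$ vectors have norm at most one and sum to zero. With $X_t=X_t(a_t)$ and $S_t=\sum_{s\le t}X_s$, we have $\disc^t\le2\norm{S_t}_\infty$.

\paragraph{Online envy minimization.}
Here $v_t\in[0,1]^n$, and an item keeps the values it has on arrival. Let
\[
\envy^t_{i,j}=\sum_{s\le t:\,a_s=j}v_{i,s}-\sum_{s\le t:\,a_s=i}v_{i,s},\qquad \envy^t=\max_{i,j}\envy^t_{i,j}.
\]
Running a discrepancy algorithm on $v_t/\sqrt n$ gives $\envy^t\le\sqrt n\,\disc^t$.

\paragraph{Adversary models.}
An adversary has a hidden state $h_t$ in a standard Borel space that may depend on $t$, and $h_1$ is fixed. The item $v_t$ is a function of $t$ and $h_t$. The next state is drawn from a law that depends on $t$, $h_t$ and $a_t$. The state may hold the entire history, so this describes every adaptive adversary. Our upper bounds also apply when an adversary from the stated class is drawn at random before play begins. When convenient we append rounds with a single state and a zero item. We write $\Eu$ for expectation under uniform play.

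\begin{definition}
For $1\le k<t$, the \emph{influence} at lag $k$ is
\[
\varphi_t(k)=\sup_{h,h'}\big\lVert\Eu[v_tv_t^\top\mid h_{t-k}=h]-\Eu[v_tv_t^\top\mid h_{t-k}=h']\big\rVert,
\]
and $\varphi_t(k)=0$ for $k\ge t$. The \emph{reach} is $\rho=\min\{k\ge1:\sum_{t\le T}\varphi_t(k)\le k\}$. Given a nonincreasing $\varphi:\mathbb N\to[0,1]$, the adversary \emph{has profile} $\varphi$ if $\varphi_t(k)\le\varphi(k)$ for all $t,k$.
\end{definition}

By the Markov property, $\varphi_t(k)$ is nonincreasing in $k$. Profile $\varphi$ implies $\rho\le\rho_\varphi:=\min\{k\ge1:T\varphi(k)\le k\}$.

\begin{definition}
An adversary is \emph{$\tau$-mixing} if, for all $t\le T-\tau$ and any two values of $h_t$, the two laws of $h_{t+\tau}$ under uniform play are within total variation distance $1/2$.
\end{definition}

A fixed sequence has $\rho=\tau=1$. If items depend only on the last $k$ decisions, both parameters are at most $k$. If decisions more than $k$ rounds old can move an item by at most $k^{-a}$ in norm, then $\rho=O_n(T^{1/(1+a)})$, although the state need not mix at all.

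\subsection{Other technical preliminaries}

We use three martingale inequalities. Let $\ell>0$.
\begin{itemize}
\item[(M1)] A martingale in $\R^D$ that starts at zero and takes $k$ steps of norm at most one stays within norm $\sqrt{2k\ell}$ with probability at least $1-2e^{-\ell}$~\cite{Pinelis}.
\item[(M2)] Let a real martingale start at zero and have increments of absolute value at most $m$. The probability that its predictable variation is at most $\Gamma$ and its final absolute value exceeds $\sqrt{2\Gamma\ell}+2m\ell/3$ is at most $2e^{-\ell}$~\cite{Freedman}.
\item[(M3)] Let $Z_j\in[0,m]$ be adapted, with conditional means $\mu_j$. Each of $\sum Z_j\le2\sum\mu_j+m\ell$ and $\sum\mu_j\le2\sum Z_j+2m\ell$ holds with probability at least $1-e^{-\ell}$.
\end{itemize}
For (M3), convexity shows that $e^{(Z_j-2\mu_j)/m}$ and $e^{(\mu_j/2-Z_j)/m}$ have conditional mean at most one. Markov's inequality, applied to their products, gives the claim.

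A doubling argument lets us assume that $\rho$ or $\tau$ is known.

\begin{lemma}\label{lem:double}
Let $\mathcal C_k$ be the adversaries of reach at most $k$, or the $k$-mixing adversaries. Suppose that for each $k<2T$ some algorithm keeps $\max_t\norm{S_t}_\infty\le b(k)$ with probability at least $1-\delta$ against $\mathcal C_k$. Then one algorithm achieves the bound $\sum_{i:2^i<2k}(b(2^i)+1)$ with this probability against $\mathcal C_k$, for every $k\le T$.
\end{lemma}
\begin{proof}
Run the algorithms for parameters $1,2,4,\dots$ in turn. Abandon a run when its own sum first exceeds its bound, and start the next run at the next item. The classes increase with $k$. They are also closed under starting from a given state in a given round and padding with zero items. Hence the first run with parameter at least $k$, if it starts, is abandoned with conditional probability at most $\delta$.
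\end{proof}

\section{Performance against an arbitrary adaptive adversary}\label{sec:reach}

\subsection{Online multicolor discrepancy}

\begin{theorem}\label{thm:reach}
There is an online algorithm that, given only $n,d,T,\delta$, uses $O(nd)$ arithmetic operations per item and has the following guarantee. Against every adversary, with probability at least $1-\delta$,
\[
\max_{t\le T}\disc^t=O\big(\sqrt{nd\rho}\,\log^{3/2}(ndT/\delta)\big),
\]
where $\rho$ is the adversary's reach. For envy minimization it gives $\max_t\envy^t=O(n^{3/2}\sqrt\rho\log^{3/2}(nT/\delta))$ with the same probability.
\end{theorem}

By Lemma~\ref{lem:double}, assume that we know $k<2T$ with $\sum_t\varphi_t(k)\le k$. Set
\[
\ell=\ln(64DT^3/\delta),\quad f=\sqrt{2k\ell},\quad V=3200Dk\ell^2,\quad r=\frac V{2f}=20\sqrt{DV\ell}.
\]

\paragraph{The algorithm.}
Split the rounds into blocks $1,\dots,\lceil T/k\rceil$ of length $k$, and add an empty block $0$. Before play, group the blocks into \emph{phases}, working backward from the last block. At each step a fair coin decides whether the last remaining block forms a \emph{short} phase or the last two form a \emph{long} phase. Stop once block $1$ is used. The second block of each long phase is \emph{steered}. All other blocks use uniform play.

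In a steered block, let $x$ be the value of $S$ at the start of the \emph{phase}, replaced by zero if its norm exceeds $r$. Start with $L=1$. While $L\in[1/2,3/2]$, choose $a_t=a$ with probability
\[
\frac{L-\ip{x}{X_t(a)}/V}{nL},
\]
and then subtract $\ip{x}{X_t}/V$ from $L$. If $L$ leaves the interval, freeze it and play uniformly for the rest of the block.

Since $r/V\le1/4$ and $\sum_aX_t(a)=0$, these are probabilities. Their ratios to $1/n$ telescope. So, given the past, the law of a phase has density equal to the final $L$ with respect to uniform play, and this density is at most $2$.

\paragraph{Notation.}
Number the phases in time order. Let $\F_j$ contain the partition and everything up to the adversary's state at the start of phase $j+1$, and put $\F_{-1}=\F_0$. Let $F_j$ be the sum of the $X_t$ in phase $j$, and let $\epsilon_j$ be the sum of the $\varphi_t(k)$ there, so that $\sum_j\epsilon_j\le k$.

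A phase is \emph{calm} if, in each of its blocks, all partial sums of the $X_t$ have norm at most $f$. By (M1), this fails with probability at most $4e^{-\ell}$ under uniform play, and so at most $8e^{-\ell}$ under the algorithm. Put $\widehat F_j=F_j\mathbf 1[\text{phase $j$ is calm}]$.

Let $C_b=\sum_{t\in\text{block }b}\Eu[X_tX_t^\top]$. This matrix is deterministic, and $0\preceq C_b\preceq kI$. Put $A_j=C_b$ if phase $j$ has steered block $b$, and $A_j=0$ if it is short. Under uniform play the $X_t$ are martingale differences, and $\Eu[X_tX_t^\top\mid h_t]=\frac1n(I-\frac1n\mathbf1\mathbf1^\top)\otimes v_tv_t^\top$. Therefore
\begin{equation}\label{eq:cov}
\big\lVert\Eu[X_tX_t^\top\mid h_s]-\Eu[X_tX_t^\top]\big\rVert\le\varphi_t(k)\qquad\text{whenever }s\le t-k\text{ or }s=1.
\end{equation}
Indeed, for $s\le t-k$ both matrices are averages of $\Eu[X_tX_t^\top\mid h_{t-k}]$, and for $s=1$ they are equal.

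We first show that the drift of a phase is nearly a fixed linear map.

\begin{lemma}\label{lem:drift}
If phase $j$ starts with $S=x$ and $\norm x\le r$, then
\[
\big\lVert\E[\widehat F_j\mid\F_{j-1}]+A_jx/V\big\rVert\le r\epsilon_j/V+16k^2e^{-\ell}.
\]
\end{lemma}
\begin{proof}
Condition on $\F_{j-1}$. Let $F'$ be the sum over the steered block, or zero if there is none, and put $L'=1-\ip x{F'}/V$. In a calm phase $L$ is never frozen, because $rf/V=1/2$. Hence $\E[\widehat F_j]=\Eu[L'F_j\mathbf1[\text{calm}]]$. Since $|L'|\le2k$ and $\norm{F_j}\le2k$, dropping the indicator changes this by at most $16k^2e^{-\ell}$. Martingale differences are orthogonal, so $\Eu[L'F_j]=-\Eu[F'F'^\top]x/V$. Every steered round lies at least $k$ rounds after the start of its phase, unless the phase starts in round $1$. So~\eqref{eq:cov} gives $\norm{\Eu[F'F'^\top]-A_j}\le\epsilon_j$.
\end{proof}

Next we bound the noise that survives the contractions. Fix a unit vector $w$ and a block. Condition on this block ending a phase, say phase $J$. Define $w_J=w$ and $w_{j-1}=(I-A_j/V)w_j$. These vectors depend only on the partition. Since $0\preceq A_j\preceq VI$, we have $\norm{w_{j-1}}^2\le\norm{w_j}^2-w_j^\top A_jw_j/V$, and so
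\begin{equation}\label{eq:budget}
\norm{w_j}\le1,\qquad\sum_{j\le J}w_j^\top A_jw_j\le V.
\end{equation}

\begin{lemma}\label{lem:noise}
Let $\zeta_j=\widehat F_j-\E[\widehat F_j\mid\F_{j-1}]$. With probability at least $1-6e^{-\ell}$, we have $|\sum_{j\le J}\ip{w_j}{\zeta_j}|\le19\sqrt{V\ell}$.
\end{lemma}
\begin{proof}
If phase $j$ ends with block $b$, put $Y_j=w_j^\top C_bw_j$ and $Y'_j=w_j^\top C_{b-1}w_j$. Both lie in $[0,k]$. When the partition is revealed backward, both are known before the coin for phase $j$ is tossed.

The sum of $Y_j$ over long phases is at most $V$, by~\eqref{eq:budget}. So (M3) gives $\sum Y_j\le4V+4k\ell$. If phase $j$ is short, then $w_{j-1}=w_j$ and $Y'_j=Y_{j-1}$, where $Y_0=0$. So (M3) also gives $\sum Y'_j\le4\sum Y_j+4k\ell$. Except with probability $2e^{-\ell}$, therefore,
\[
\sum_j(Y_j+Y'_j)\le20V+24k\ell .
\]

Fix such a partition, and let $\nu_j=\E[\ip{w_j}{F_j}^2\mid\F_{j-1}]$. The density bound gives $\nu_j\le4k$. Two consecutive phases have density at most $4$, and each phase has at least $k$ rounds. By~\eqref{eq:cov},
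\[
\E[\nu_j\mid\F_{j-2}]\le4\,\Eu[\ip{w_j}{F_j}^2\mid\F_{j-2}]\le4(Y_j+Y'_j+\epsilon_j).
\]
Apply (M3) to the odd and the even $j$ separately. Except with probability $2e^{-\ell}$,
\[
\sum_j\nu_j\le8(20V+24k\ell+k)+8k\ell\le161V.
\]
The increments $\ip{w_j}{\zeta_j}$ are bounded by $4f$ and have conditional variance at most $\nu_j$. The lemma follows from (M2), since $\sqrt{322V\ell}+8f\ell/3\le19\sqrt{V\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
With probability at least $1-14DTe^{-\ell}\ge1-\delta$, all phases are calm and Lemma~\ref{lem:noise} holds for every phase end and every coordinate vector $w$. Assume this. Write $S^{(j)}$ for $S$ at the end of phase $j$, with $S^{(0)}=0$. Suppose inductively that $\norm{S^{(j)}}\le r$ for all $j<J$. By Lemma~\ref{lem:drift}, for $j\le J$,
\[
S^{(j)}=(I-A_j/V)S^{(j-1)}+\zeta_j+\mathrm{err}_j,\qquad\sum_{j\le J}\norm{\mathrm{err}_j}\le rk/V+1\le\sqrt k+1.
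\]
Unrolling gives $\ip w{S^{(J)}}=\sum_j\ip{w_j}{\zeta_j+\mathrm{err}_j}$. Thus $\norm{S^{(J)}}_\infty\le20\sqrt{V\ell}$, and hence $\norm{S^{(J)}}\le r$, which completes the induction. Within a phase, $S$ moves by at most $2f$. So $\max_t\norm{S_t}_\infty=O(\sqrt{Dk}\,\ell^{3/2})$, and Lemma~\ref{lem:double} removes the need to know $k$. The envy bound follows because dividing the items by $\sqrt n$ does not increase the reach.
\end{proof}

\subsection{Lower bounds for online envy minimization}

\begin{theorem}\label{thm:reachlb}
For every $n\ge2$ there is $c_n>0$ with the following property. For every $T$ and every nonincreasing $\varphi:\mathbb N\to[0,1]$, some adversary with profile $\varphi$ forces $\max_t\envy^t\ge c_n\sqrt{\rho_\varphi}$, whatever decisions are made. The same holds for $\max_t\disc^t$ when $d\ge2$.
\end{theorem}

Both of our lower bounds use items worth $(1+P_t)/2$ to agent $1$ and $1/2$ to everyone else, where $|P_t|\le1$. For discrepancy, use the vectors $(v_{1,t},v_{2,t})/\sqrt2$, padded with zeros. Their influences are no larger, and $\disc^t\ge\envy^t/\sqrt2$. It is therefore enough to treat envy.

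Let $\alpha=1/(n-1)$. Put $s_t=-1$ if $a_t=1$, and $s_t=\alpha$ otherwise. Define $x_t=\sum_{i\le t}s_i$ and $y_t=\sum_{i\le t}s_iP_i$. The adversary's state is a \emph{counter} $u$, initially zero. In each round it sets $P_t$ as a function of $u$, adds $s_t$ to $u$, and then possibly resets $u$ to zero. Given $U>0$, let $\sigma$ be the first round in which the addition makes $|u|\ge U$, which we call an \emph{overflow}. Put $\sigma=T$ if there is none.

\begin{lemma}\label{lem:counter}
Suppose that $y_t\ge-U/4$ for all $t\le\sigma$, and that either an overflow occurs or $y_T\ge U/2$. Then $\max_t\envy^t\ge U/8$.
\end{lemma}
\begin{proof}
Over $j\ne1$, the average of $\envy^t_{j,1}$ is $-x_t/2$, and the average of $\envy^t_{1,j}$ is $(x_t+y_t)/2$. Hence
\[
\envy^t\ge\tfrac12\max\{-x_t,\;x_t+y_t\}\ge y_t/4.
\]
This settles the case $y_T\ge U/2$. At an overflow, the counter equals $x_\sigma-x_{t'}$ for some $0\le t'<\sigma$. So $|x_t|\ge U/2$ for some $t\le\sigma$, and the first inequality gives $\envy^t\ge U/8$.
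\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reachlb}]
Let $m=\rho_\varphi-1<T$, $U=\alpha\sqrt m/(8n^{1/4})$ and $\varepsilon=m/(8\sqrt n\,T)$. If $U<1$, then $\rho_\varphi=O_n(1)$, and taking $P_t=0$ throughout gives $\envy^1=1/2$. So assume $U\ge1$. Reset the counter every $m$ rounds. Set $P_t=-\varepsilon u/U$ if $|u|<U$, and $P_t=0$ otherwise.

The resets give $\varphi_t(k)=0$ for $k\ge m$. Any two items have norm at most $\sqrt n$ and differ by at most $\varepsilon$. So for $k<m$ we have $\varphi_t(k)\le2\sqrt n\,\varepsilon\le m/T<\varphi(m)\le\varphi(k)$, by the minimality of $\rho_\varphi$. The adversary thus has profile $\varphi$.

Consider the first $j\le m$ rounds after a reset or after the start, all of them no later than $\sigma$. Let $u$ be the sum of their $s_i$, so that $|u|\le U+1\le2U$. Expanding $u^2$ shows that these rounds add to $y$ exactly
\[
\frac{\varepsilon}{2U}\Big(\sum s_i^2-u^2\Big)\ge\frac{\varepsilon}{2U}\big(j\alpha^2-4U^2\big).
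\]
This is always at least $-2\varepsilon U\ge-U/4$, and for $j=m$ it is at least $\varepsilon m\alpha^2/(4U)$. So $y_t\ge-U/4$ for $t\le\sigma$. If there is no overflow, there are at least $T/(2m)$ complete periods, and
\[
y_T\ge\frac{T\varepsilon\alpha^2}{8U}-\frac U4=\frac{3U}4 .
\]
Lemma~\ref{lem:counter} completes the proof.
\end{proof}

\section{Performance against a mixing adversary}\label{sec:mix}

A $\tau$-mixing adversary has reach $O_n(\tau\log(2T/\tau))$, so Theorem~\ref{thm:reach} gives $O_{n,d}(\sqrt\tau\log^2T)$. We now find the exact order.

\subsection{Optimal online multicolor discrepancy}

\begin{theorem}\label{thm:mix}
There is an online algorithm that, given only $n,d,T,\delta$, has the following guarantee. For every $\tau\le T$ and every $\tau$-mixing adversary, with probability at least $1-\delta$,
\[
\max_{t\le T}\disc^t=O\Big(\sqrt{\tau\,\log(2N/\delta)\,\log(2ndN/\delta)}\Big),\qquad N=\lceil T/\tau\rceil.
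\]
For envy minimization, the same bound with $d=n$ holds for $\max_t\envy^t/\sqrt n$.
\end{theorem}

The algorithm samples Brownian paths, and we make no claim about its running time. Assume for now that $\tau$ is known, and set
\[
\Lambda=100\tau,\qquad\gamma=\mathcal N(0,\Lambda I_D),\qquad G=4+\lceil\log_{3/2}(4N^2/\delta)\rceil .
\]

\paragraph{Serving one item.}
The algorithm has an internal clock $u$ and a path $W(u)\in\R^D$. It serves item $t$ by a Brownian form of pivotal sampling~\cite{DT}. If $v_t=0$, it picks $a_t$ uniformly, using no clock time. Otherwise it starts from the uniform probability vector $q$ on $[n]$. It takes the two smallest indices $i<j$ in the support of $q$, puts $\Delta=X_t(i)-X_t(j)$ and $e=\Delta/\norm\Delta$, and runs
\[
dq_i=-dq_j=-2\ip e{dW}/\norm\Delta
\]
until $q_i$ or $q_j$ hits zero. This is repeated until a single index remains, and that index is $a_t$. While the algorithm is idle, put $e=0$.

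Let $m=\sum_aq_aX_t(a)$, which moves from $0$ to $X_t$ inside the unit ball. Let $M(u)$ be the sum of the $X_t$ over finished items, plus $m$ for the item in service. Then $dM=-2ee^\top dW$. Hence the \emph{reflected path} $Z$, defined as in reflection coupling~\cite{LR}, satisfies
\begin{equation}\label{eq:reflect}
dZ:=(I-2ee^\top)\,dW=dW+dM .
\end{equation}

\paragraph{The algorithm.}
Draw independent seeds $z_{1-G},\dots,z_0\sim\gamma$. Divide the clock into \emph{segments} of length $\Lambda$. In segment $b=1,\dots,N$, do the following.
\begin{enumerate}
\item Using new randomness, draw a Brownian bridge $W$ on $[0,\Lambda]$ from $0$ to the \emph{input} $z_{b-G}$.
\item Serve the unfinished items of index at most $b\tau$ in order, resuming an interrupted item from its current $q$. If all are finished, idle until the segment ends.
\item Store the \emph{output} $z_b=Z(\Lambda)$, where $Z(0)=0$, and discard the path.
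\end{enumerate}
Any items left after segment $N$ are served with a new Brownian motion. The clock is internal: when an item arrives, the algorithm advances the clock until that item is finished. So the algorithm is online.

Let $Q_b=(z_{b-G+1},\dots,z_b)$ be the queue, and $\Sigma Q_b$ the sum of its entries. Summing~\eqref{eq:reflect} over segments gives
\begin{equation}\label{eq:queue}
M(b\Lambda)=\Sigma Q_b-\Sigma Q_0 .
\end{equation}

The \emph{configuration} $\xi_b$ after segment $b$ has three parts: the \emph{backlog} $\beta_b$, which counts unfinished items of index at most $b\tau$; the adversary's state at the first unfinished item; and that item's vector $q$, which is uniform if its service has not begun. For a configuration $\xi$ with backlog $\beta$, put $\omega(\xi)=4^\beta\mathbf1[\beta>0]$. We first study a segment whose input is \emph{fresh}, that is, drawn from $\gamma$ independently of everything else.

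\begin{lemma}\label{lem:fresh}
Run a segment with a fresh input from a fixed configuration with backlog $\beta$. Let $z$ be the output and $\xi'$ the new configuration.
\begin{enumerate}
\item[(a)] $z\sim\gamma$.
\item[(b)] $\E\,\omega(\xi')\le4^\beta/100$.
\item[(c)] If $\beta=0$, the law of $(z,\xi')$ is within $1/25$ in total variation of $\gamma\otimes\pi$. Here $\pi$ is the law of the backlog-free configuration reached by $\tau$ rounds of uniform play.
\end{enumerate}
\end{lemma}
\begin{proof}
With a fresh input, $W$ is a standard Brownian motion independent of all other randomness. The matrices $I-2ee^\top$ are predictable and orthogonal. By L\'evy's characterization, $Z$ is a Brownian motion, which proves (a).

For (b), continue $W$ beyond time $\Lambda$. During service, $\norm m^2-4u$ is a martingale and $\norm m\le1$. So, from any $q$, the remaining service time $\theta$ of an item has mean at most $1/4$. The identity $\theta^i=i\int_0^\theta(\theta-u)^{i-1}du$ and the Markov property give $\E\theta^i\le i!\,4^{-i}$ by induction (this is Khasminskii's argument). Hence $\E e^{2\theta}\le2$.

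If exactly $j<\beta+\tau$ items are finished in the segment, then the first $j+1$ need time at least $\Lambda$. This has probability at most $2^{j+1}e^{-2\Lambda}$. Thus
\[
\E\,\omega(\xi')\le\sum_{j\ge0}4^{\beta+\tau-j}\,2^{j+1}e^{-2\Lambda}=4^{\beta+\tau+1}e^{-200\tau}\le4^\beta/100 .
\]

For (c), we construct the segment in another way. Serve the $\tau$ items with a scalar Brownian increment $dB$ in place of $\ip e{dW}$, with no time limit. Let $\Theta$ be the time used and $\xi^*$ the final configuration. Then $\E\Theta\le\tau/4$. Since $q$ is a bounded martingale, each decision is uniform given the past, so $\xi^*\sim\pi$.

Take an independent Brownian motion $W'$ in $\R^D$, and put $dW=e\,dB+(I-ee^\top)dW'$. Then $W$ is a standard Brownian motion, independent of the other randomness, and $\ip e{dW}=dB$ during service. So it generates the same decisions. Condition on everything except $W'$. If $\Theta\le\Lambda/2$, then $\xi'=\xi^*$, and $z$ has law $\mathcal N(\mu,\Lambda I-A)$, where
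\[
\mu=-\int_0^\Theta e\,dB,\qquad A=\int_0^\Theta ee^\top du .
\]
The eigenvalues $\lambda_i$ of $A/\Lambda$ are nonnegative and sum to $\Theta/\Lambda\le1/2$. So the relative entropy of this law with respect to $\gamma$ is
\[
\frac12\Big(\frac{\norm\mu^2}\Lambda+\sum_i\big(-\lambda_i-\ln(1-\lambda_i)\big)\Big)\le\frac12\Big(\frac{\norm\mu^2}\Lambda+\frac{\Theta^2}{\Lambda^2}\Big).
\]
We have $\E\norm\mu^2=\E\Theta\le\Lambda/400$. By Pinsker's inequality, the distance in (c) is at most
\[
\Pr[\Theta>\Lambda/2]+\frac12\E\Big[\frac{\norm\mu}{\sqrt\Lambda}+\frac\Theta\Lambda\Big]\le\frac1{200}+\frac1{40}+\frac1{800}<\frac1{25}.\qedhere
\]
\end{proof}

The \emph{ideal process} uses a fresh input in every segment, but updates the queue as usual. By (a), all its seeds $z_b$ are independent with law $\gamma$. By (b) and induction, it has $\E\,\omega(\xi_b)\le1/99$. The next lemma says that it forgets its configuration even when all outputs are observed. The proof is a weighted coupling of the kind used for Harris's theorem~\cite{HM}.

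\begin{lemma}\label{lem:forget}
Start the ideal process after segment $j$ from $\xi$ or from $\tilde\xi$. The two laws of $(z_{j+1},\dots,z_{j+i},\xi_{j+i})$ are within $(2/3)^i(1+\omega(\xi)+\omega(\tilde\xi))$ in total variation.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fresh}(a), we can give the two copies the same output in every segment. Given that output, couple their next configurations maximally. They then differ with probability equal to the distance between the two joint laws of $(z,\xi')$. Equal configurations stay equal.

It suffices to show that $\Psi=\mathbf1[\xi\ne\tilde\xi](1+\omega(\xi)+\omega(\tilde\xi))$ shrinks by a factor $2/3$ in expectation in each segment. Suppose $\xi\ne\tilde\xi$. If both backlogs are zero, then $\Psi=1$. By (c) and $\tau$-mixing, the next configurations differ with probability at most $1/2+2/25$. By (b), the next value of $\Psi$ has mean at most $0.58+0.02\le2/3$.

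Otherwise $\Psi\ge5$ and $4^\beta+4^{\tilde\beta}\le\Psi$. By (b), the next value has mean at most $1+\Psi/100\le2\Psi/3$.
\end{proof}

Let $\mathcal L_b$ be the law of $(\xi_b,Q_b)$ in the ideal process. Let $\mathcal L_b^\circ$ be the same law with the oldest seed replaced by a fresh one.

\begin{lemma}\label{lem:recycle}
For $0\le b<N$, the law of $(\xi_b,Q_b)$ under the algorithm is within $\delta/(2N)$ of $\mathcal L_b^\circ$ in total variation.
\end{lemma}
\begin{proof}
Put $\kappa=2(2/3)^{G-1}\le\delta/(2N^2)$. We claim that $\TV(\mathcal L_b,\mathcal L_b^\circ)\le\kappa$. Let $j=b-G+1$. If $j\le0$, the ideal process never uses $z_j$, and the two laws are equal. Otherwise, $\mathcal L_b$ is obtained by drawing $(z_j,\xi_j)$ and running $G-1$ segments from $\xi_j$. Running them from an independent copy of $\xi_j$ gives $\mathcal L_b^\circ$. Lemma~\ref{lem:forget} bounds the distance by $(2/3)^{G-1}(1+2/99)\le\kappa$.

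One segment of the real algorithm is a Markov kernel on pairs $(\xi,Q)$, and it maps $\mathcal L_b^\circ$ to $\mathcal L_{b+1}$. Kernels do not increase total variation distance. By induction, the real law after segment $b$ is within $b\kappa$ of $\mathcal L_b$, and so within $(b+1)\kappa\le N\kappa$ of $\mathcal L_b^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $R=\sqrt{2G\Lambda\ln(16DN/\delta)}$, and note that $R\ge\ln(4N/\delta)$. Call segment $b$ \emph{bad} if $\norm{\Sigma Q_{b-1}}_\infty>R$, or some coordinate of $M$ moves by more than $R$ from its value at the start of the segment, or $\beta_b>R$.

Suppose first that the segment starts from $\mathcal L^\circ_{b-1}$. Then $\Sigma Q_{b-1}\sim\mathcal N(0,G\Lambda I)$. During the segment, each coordinate of $M$ is a continuous martingale with quadratic variation at most $4\Lambda\le G\Lambda$. Also $\E\,\omega(\xi_b)\le1$. So the segment is bad with probability at most
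\[
4De^{-R^2/(2G\Lambda)}+4^{-R}\le\delta/(2N).
\]
By Lemma~\ref{lem:recycle} and a union bound, with probability at least $1-\delta$ no segment of the real algorithm is bad.

In that case~\eqref{eq:queue} gives $\norm{M(u)}_\infty\le3R$ for all $u\le N\Lambda$. Let $t\le T$ and $b=\lceil t/\tau\rceil$. If item $t$ is finished in segment $b$, then $S_t$ is one of these values of $M$. Otherwise $\norm{S_t-M(b\Lambda)}\le\beta_b+1\le2R$. So $\max_t\norm{S_t}_\infty\le5R$, which is the stated bound.

Dividing $\tau$ by $2^i$ multiplies this bound by $O((1+i)2^{-i/2})$. Hence Lemma~\ref{lem:double} removes the need to know $\tau$, at the cost of a constant factor.
\end{proof}

\subsection{Optimal online envy minimization}\label{sec:mixlb}

\begin{theorem}\label{thm:mixlb}
For every $n\ge2$ there is $c_n>0$ with the following property. For all $1\le\tau\le T$, some $\tau$-mixing adversary forces every online algorithm to have
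\[
\max_{t\le T}\envy^t\ge c_n\sqrt\tau\,\ln(2T/\tau)
\]
with probability at least $1/2$. The same holds for $\max_t\disc^t$ when $d\ge2$.
\end{theorem}
\begin{proof}
Put $H=T/\tau$. Suppose first that $H$ is bounded in terms of $n$. Apply Theorem~\ref{thm:reachlb} with horizon $\tau$ and $\varphi\equiv1$, and append zero items. This adversary is $\tau$-mixing and forces envy $\Omega_n(\sqrt\tau)$. We may therefore assume that $H$ exceeds a large constant depending on $n$.

Use the counter adversary, resetting independently with probability $p=1/(\tau+1)$ after each round. Two copies with the same decisions and resets agree from the first reset on. Since $(1-p)^\tau\le1/2$, the adversary is $\tau$-mixing. Set
\[
\lambda=\frac{2n}{\sqrt\tau},\qquad U=\frac{\ln H}{8\lambda},\qquad\eta=\sqrt\tau\,H^{-3/4},\qquad\Phi(u)=\eta(\cosh\lambda u-1).
\]
At counter value $u$, let $P_t=P(u)$, where $P(u)=0$ for $|u|\ge U$ and
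\[
P(u)=-(1-p)\,\frac{\Phi(u+\alpha)-\Phi(u-1)}{1+\alpha}\qquad\text{for }|u|<U.
\]
For $|u|\le U+1$ we have $\Phi(u)\le e^{2n}\sqrt\tau H^{-5/8}\le\sqrt\tau$ and $|\Phi'(u)|\le2ne^{2n}H^{-5/8}\le1$. In particular $|P|\le1$.

Let $|u|<U$. By the choice of $P$, the quantity $sP(u)+(1-p)\Phi(u+s)$ is the same for $s=-1$ and $s=\alpha$. It therefore equals its mean under uniform play, where $\Eu s=0$. The inequality $e^z\ge1+z+\max(z,0)^2/2$ gives
\[
\Eu e^{\pm\lambda s}\ge1+\frac{\lambda^2}{2n(n-1)}\ge1+\frac1\tau=\frac1{1-p}.
\]
So, whichever decision the algorithm makes,
\begin{equation}\label{eq:gain}
sP(u)+(1-p)\Phi(u+s)=(1-p)\,\Eu\Phi(u+s)\ge\Phi(u)+\eta p .
\end{equation}

Let $u_t$ be the counter at the end of round $t$, and let $I_t$ indicate a reset in that round. Then $\Phi(u_t)=(1-I_t)\Phi(u_{t-1}+s_t)$. Summing~\eqref{eq:gain} gives, for $t\le\sigma$,
\[
y_t+\Phi(u_t)\ge\eta pt+K_t,\qquad K_t=\sum_{i\le t}(p-I_i)\,\Phi(u_{i-1}+s_i).
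\]
Each reset is drawn after the decision, so $K$ stopped at $\sigma$ is a martingale. Its variance is at most $Tp\,e^{4n}\tau H^{-5/4}\le e^{4n}\tau H^{-1/4}$. By Kolmogorov's inequality, $\max_{t\le\sigma}|K_t|\le\sqrt\tau$ with probability at least $1/2$.

On this event, $y_t\ge\eta pt-2\sqrt\tau$ for all $t\le\sigma$. Since $U=\sqrt\tau\ln H/(16n)$ and $H$ is large, this is at least $-U/4$. If there is no overflow, it also gives $y_T\ge\sqrt\tau(H^{1/4}/2-2)\ge U/2$. Lemma~\ref{lem:counter} yields envy at least $U/8$.
\end{proof}

\paragraph{Envy in the last round.}
Fix an algorithm. In Theorems~\ref{thm:reachlb} and~\ref{thm:mixlb}, some fixed round $t$ has the stated envy with probability at least $1/(2T)$. Replace all later items by zero items. This preserves both the profile and the mixing property, and it makes $\envy^T=\envy^t$. So both lower bounds also apply to any guarantee on $\envy^T$ that fails with probability less than $1/(2T)$.

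\end{document}
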